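\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\DeclareMathOperator{\cconvh}{\overline{convh}}
\DeclareMathOperator{\convh}{convh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cdb}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Every Lipschitz image of the closed convex hull of all associative copulas meets the bivariate Schur concave copulas in a $Z$-set, and related entropy bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trutschnig and \'Ubeda-Flores recently proved that the closed convex hull $\K$ of the bivariate associative copulas is a $Z$-set in the family of Schur concave copulas. We strengthen this theorem by determining the size of $\K$. Its metric entropy in $L^p$ has exact order $\eps^{-8/9}$ for $1\le p<8$ and $\eps^{-p/(p+1)}$ for $8<p<\infty$. In the uniform metric the order is $\eps^{-1}$, which is smaller than that of the Schur concave family. We deduce that every Lipschitz image of a finite power of $\K$ meets the Schur concave family in a $Z$-set, and that one probability measure on this family vanishes on all these sets. In particular, a typical Schur concave copula cannot be obtained from finitely many elements of $\K$ by linear combinations, products, maxima and minima. We also show that $\K$ remains a $Z$-set among the Schur concave copulas satisfying the two types of inequalities used in earlier work, and we prove analogous results for the associative copulas inside $\K$.
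\end{abstract}

\section{Introduction}
The family $\cdb^{sc}$ of bivariate Schur concave copulas is convex, is compact in the uniform metric $d_\infty$, and contains the family $\cdb^{assoc}$ of associative copulas. It therefore contains
\[
\K:=\cconvh(\cdb^{assoc}).
\]
Durante asked whether $\K=\cdb^{sc}$ (Problem 2.5 in \cite{MeSa}), and \v{S}eliga \cite{Sel} gave the first counterexamples. Trutschnig and \'Ubeda-Flores \cite{TU} then proved that $\K$ is a $Z$-set in $\cdb^{sc}$, so that it sits in $\cdb^{sc}$ like a face in the Hilbert cube. They also proved that $\cdb^{assoc}$ is a $Z$-set in $\K$. Results of this type for many other families can be found in \cite{DFST}.

The $Z$-set property describes the position of a set and says little about its size. For instance, $[-\frac12,\frac12]^{\mathbb N}$ is a $Z$-set in $[-1,1]^{\mathbb N}$, although a dilation maps it onto the whole cube. Thus the results of \cite{TU} do not decide whether $\K$ is smaller than $\cdb^{sc}$ as a metric space, or whether it stays negligible when further constructions are applied to its elements.

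This paper has two aims. The first is to find the metric entropy $H_p(\eps,\K)$, the logarithm of the number of sets of $L^p$-diameter at most $\eps$ needed to cover $\K$. We prove (Theorem~\ref{thm:entropy}) that
\[
H_p(\eps,\K)\asymp
\begin{cases}
\eps^{-8/9}, & 1\le p<8,\\
\eps^{-p/(p+1)}, & 8<p<\infty,\\
\eps^{-1}, & p=\infty.
\end{cases}
\]
For $p=8$ we obtain the exponent $8/9$, but not the exact order. The second aim is to derive stronger forms of both $Z$-set theorems of \cite{TU}. Every Lipschitz image of a finite power of $\K$ meets $\cdb^{sc}$ in a $Z$-set, and all these sets are null for one probability measure (Theorem~\ref{thm:main}). The identity map gives back the main result of \cite{TU}.

The starting point is a representation of strict Archimedean copulas by hinge functions $(h(y)-x)_+$, in which steep curves $h$ carry little weight. The closest entropy result in the literature known to us is due to Siegel and Xu \cite{SX}. It concerns hinges along straight lines, whose absolutely convex hull has $L^2$-entropy of order $\eps^{-4/5}$ in the plane. For curved hinges we combine the parabolic scaling familiar from curvelets \cite{CD} with a variant of Maurey's empirical method \cite{Pi}. We also need a lower bound of order $\eps^{-1}\log^2(1/\eps)$ for the uniform entropy of $\cdb^{sc}$. This bound is essentially a result of Wei and Yi \cite{WY} on range counting, and we claim no novelty for it.

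Section~\ref{sec:not} fixes notation and collects covering lemmas. Section~\ref{sec:main} contains the entropy bounds for $\K$ and the strengthened $Z$-set theorem. Section~\ref{sec:stair} compares our obstruction with those of \cite{Sel,TU}, Section~\ref{sec:further} treats $\cdb^{assoc}$, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and Preliminaries}\label{sec:not}
We write $\cdb$ for the family of bivariate copulas and $\mu_C$ for the doubly stochastic measure of $C\in\cdb$. As usual, $M$, $\Pi$ and $W$ are the minimum copula, the product copula and the lower Fr\'echet--Hoeffding bound. Further, $t_+:=\max\{t,0\}$ and $C^t(x,y):=C(y,x)$. A copula is Schur concave if it is symmetric and $t\mapsto C(b+t,b-t)$ is non-increasing for $t\ge0$, for every $b$.

A generator is a continuous, convex, strictly decreasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. With its pseudoinverse $\psi$ it induces the Archimedean copula $A(x,y)=\psi(\varphi(x)+\varphi(y))$, which is called strict if $\varphi(0)=\infty$. The strict Archimedean copulas are dense in $(\cdb^{assoc},d_\infty)$, see \cite{KMP}. For strict $A$ and $y\in(0,1]$ the chain rule gives (compare the Markov kernel in \cite{FST})
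\begin{equation}\label{eq:kernel}
y-A(x,y)=\int_x^1\frac{D^+\varphi(s)}{D^+\varphi(A(s,y))}\,ds .
\end{equation}

Let $1\le p\le\infty$ and $\F\subseteq L^p([0,1]^2)$. We denote by $N_p(\eps,\F)$ the least number of sets of $L^p$-diameter at most $\eps$ that cover $\F$, and set $H_p:=\log N_p$. These numbers are non-decreasing in $p$ and do not change when $\F$ is replaced by its closure. For $\alpha>0$ put
\[
[\F]_{p,\alpha}:=\sup_{\eps>0}\eps\,H_p(\eps,\F)^{1/\alpha},
\qquad \beta_p:=\frac{p}{p+1},\qquad\beta_\infty:=1 .
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants, which may depend on $p$ and on other fixed exponents. Orders of growth refer to $\eps\to0$. We use two classical facts.
\begin{itemize}
\item[(F1)] A uniformly bounded and uniformly Lipschitz family of convex functions on $[0,1]$ has entropy $\lesssim\eps^{-1/2}$ in the uniform norm (Bronshtein \cite{Br}).
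\item[(F2)] For $n\ge8$ there are at least $2^{n/8}$ binary words of length $n$, any two of which differ in at least $n/8$ places (Gilbert--Varshamov, see \cite[Lemma 2.9]{Ts}).
\end{itemize}
For countably many families $\F_i$, let $\sum_i\F_i$ be the set of all sums $\sum_if_i$ with $f_i\in\F_i$ and $\sum_i\|f_i\|_\infty<\infty$. Adding covers gives
\begin{equation}\label{eq:add}
H_p\Big(\sum_i\eps_i,\sum_i\F_i\Big)\le\sum_iH_p(\eps_i,\F_i).
\end{equation}
(If the right-hand side is finite, all but finitely many of the covers consist of one set.)

\begin{lem}\label{lem:sum}
With $\theta=\alpha/(1+\alpha)$ we have $[\sum_i\F_i]_{p,\alpha}^\theta\le\sum_i[\F_i]_{p,\alpha}^\theta$.
\end{lem}
\begin{proof}
Let $c_i=[\F_i]_{p,\alpha}$. We may discard singletons and assume $c_i>0$ and $S:=\sum_ic_i^\theta<\infty$. For $\eps_i=\eps c_i^\theta/S$ the right-hand side of \eqref{eq:add} is at most $\sum_i(c_i/\eps_i)^\alpha=S^{1+\alpha}\eps^{-\alpha}$.
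\end{proof}

\begin{lem}\label{lem:round}
Let $p<\infty$, $N\ge1$ and $B>0$. For every $j\ge0$ let $(f_{j,i})_i$ be at most $16^jN$ real functions with $\sum_if_{j,i}^2\le\sigma_j^2$ pointwise, and let
\[
\F_j=\Big\{\sum_ia_if_{j,i}:\ \sum_i|a_i|\le R_j\Big\},\qquad R_j\sigma_j\le2^{-j/2}B .
\]
Then $[\sum_j\F_j]_{p,8/9}\lesssim BN^{1/8}$.
\end{lem}
\begin{proof}
Fix $j$ and $\eta>0$, and put $n_j=16^jN$. Given $(a_i)$, round the numbers $a_i/\eta$ independently to neighbouring integers $Z_i$ with $\mathbb EZ_i=a_i/\eta$. Then $\mathbb E\sum_i|Z_i|\le R_j/\eta$. Hoeffding's inequality at each point and Fubini's theorem give
\[
\mathbb E\Big\|\sum_i(\eta Z_i-a_i)f_{j,i}\Big\|_p\le c_p\eta\sigma_j .
\]
By Markov's inequality, some outcome satisfies both bounds up to a factor $3$. Take $\eta=\eps/(6c_p\sigma_j)$ and $k=\lfloor3R_j/\eta\rfloor$. At most $\binom{m+k}{k}$ integer vectors satisfy $\sum_i|Z_i|\le k$, where $m\le 2n_j$ is twice the number of functions. Moreover,
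\[
\log\tbinom{m+k}{k}\le k\log(1+m/k)+m\log(1+k/m)\lesssim k^\vartheta m^{1-\vartheta}
\]
for each fixed $\vartheta\in(0,1)$, and the logarithm vanishes if $k=0$. Hence
\begin{equation}\label{eq:one}
H_p(\eps,\F_j)\lesssim(R_j\sigma_j/\eps)^\vartheta n_j^{1-\vartheta}\qquad\text{for all }\eps>0 .
\end{equation}
Now put $n=(BN^{1/8}/\eps)^{8/9}$, $t_j=n_j/n$ and $\eps_j=\eps\min\{t_j,1/t_j\}^{1/32}$. Then $\sum_j\eps_j\lesssim\eps$, and \eqref{eq:one} yields
\[
H_p(\eps_j,\F_j)\lesssim n\,t_j^{1-9\vartheta/8}\max\{t_j,1/t_j\}^{\vartheta/32}.
\]
Choose $\vartheta=\frac12$ if $t_j\le1$ and $\vartheta=\frac{17}{18}$ otherwise. The right-hand side is then at most $n\min\{t_j,1/t_j\}^{1/32}$, whose sum over $j$ is $\lesssim n$. Apply \eqref{eq:add}.
\end{proof}

For a square $Q=(x_0,y_0)+[0,\ell]^2$ and a function $f$ on $[0,1]^2$, define $S_Qf(x,y):=\ell f(\frac{x-x_0}{\ell},\frac{y-y_0}{\ell})$ on $Q$, and $S_Qf:=0$ elsewhere.

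\begin{lem}\label{lem:glue}
For $j\ge0$ let $\mathcal Q_j$ consist of $2^j$ squares with side lengths in $[2^{-j},2^{1-j}]$, no point lying in more than three of them. Let $\E$ be a uniformly bounded family with $[\E]_{p,\alpha}<\infty$, where $\alpha\ne\beta_p$. Then the functions
\[
\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}S_Qf_Q,\qquad f_Q\in\E,
\]
restricted to $[0,1]^2$, form a family of $L^p$-entropy $\lesssim\eps^{-\max\{\alpha,\beta_p\}}$.
\end{lem}
\begin{proof}
Let $\F_j$ be the family of inner sums. Bounded overlap gives
\[
\Big\|\sum_{Q\in\mathcal Q_j}S_Qf_Q\Big\|_p\lesssim2^{-j/\beta_p}\max_Q\|f_Q\|_p .
\]
Covering each of the $2^j$ copies of $\E$ separately, we get $[\F_j]_{p,\alpha}\lesssim2^{j(1/\alpha-1/\beta_p)}$. If $\alpha>\beta_p$, Lemma~\ref{lem:sum} finishes the proof. If $\alpha<\beta_p$, choose $J$ with $2^{-J/\beta_p}\asymp\eps$ such that $\sum_{j>J}\F_j$ has diameter at most $\eps/2$. Lemma~\ref{lem:sum} then gives $H_p(\eps/2,\sum_{j\le J}\F_j)\lesssim2^{J(1-\alpha/\beta_p)}\eps^{-\alpha}\asymp\eps^{-\beta_p}$.
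\end{proof}

\section{Main results}\label{sec:main}
For $L\ge1$ let $\mathcal D_L$ be the set of absolutely continuous $h:[0,1]\to[0,1]$ such that a version of $h'$ has both supremum norm and total variation at most $L$. Let $\G_L$ be the uniformly closed absolutely convex hull of the hinge functions
\[
(x,y)\mapsto(h(y)-x)_+,\qquad h\in\mathcal D_L .
\]
Put $\alpha_p:=\frac89$ for $p<\infty$ and $\alpha_\infty:=\frac{80}{81}$. We reach the entropy of $\K$ in three lemmas. In the first one it is essential that the power of $L$ is less than $1$.

\begin{lem}\label{lem:hinge}
For every $p\in[1,\infty]$ we have $[\G_L]_{p,\alpha_p}\lesssim L^{9/10}$, uniformly in $L\ge1$.
\end{lem}
\begin{proof}
We may assume that $L$ is a power of $4$. In the first three steps $p$ is finite.

(Step 1) Choose a smooth $\chi$ with $\chi(z)=z_+$ for $|z|\ge1$, and put $\delta_j=4^{-j}$. The functions $\delta_j\chi(z/\delta_j)$ converge uniformly to $z_+$. Telescoping gives
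\begin{equation}\label{eq:tele}
z_+=\sum_{j\ge0}\delta_j\,g_j(z/\delta_j),\qquad|z|\le1 .
\end{equation}
Here $g_j(z)=\chi(4z)/4-\chi(z)$ for $j\ge1$, and $g_0$ is a smooth function that equals $\chi(4z)/4$ on $[-1,1]$ and is supported in $[-2,2]$. All $g_j$ are supported in $[-2,2]$. On $[-2\pi,2\pi]$ they have expansions $g_j(z)=\sum_{n\in\mathbb Z}c_{j,n}e^{\mathrm inz/2}$ with $|c_{j,n}|\lesssim(1+|n|)^{-8}$, uniformly in $j$.

Fix $h\in\mathcal D_L$ and $\delta=\delta_j$. Call a dyadic interval $I$ good if
\[
|I|\le(\delta/L)^{1/2}\quad\text{and}\quad|I|\Var(h',I)\le\delta .
\]
All dyadic intervals of length $\delta/L$ are good, so the maximal good intervals tile $[0,1]$. Their lengths have the form $\ell=2^{-k}(\delta/L)^{1/2}$, where $k\ge0$ and
\[
m:=L\ell/\delta=2^{-k}(L/\delta)^{1/2}
\]
is a positive integer. At most $4m$ of them have length $\ell$. For $k=0$ this holds because $m=1/\ell$. For $k\ge1$ the variation of $h'$ on the parent of such an interval exceeds $\delta/(2\ell)$, so there are at most $2m$ parents.

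(Step 2) Let $I$ be a maximal good interval with left endpoint $y_I$ and length $\ell$. Let $u\in\{0,\dots,1/\delta\}$ and $v\in\{-m,\dots,m\}$ be integers nearest to $h(y_I)/\delta$ and $\ell h'(y_I)/\delta$, respectively. Set
\[
t=\frac{y-y_I}{\ell},\qquad s=\frac x\delta-u-vt,\qquad w(t)=\frac{h(y)}{\delta}-u-vt .
\]
On $[0,1]$ we have $\Var(w')\le1$, $|w'|\le\frac32$ and $|w|\le2$. Since $6<2\pi$, for $y\in I$ we obtain
\begin{equation}\label{eq:fourier}
g_j\Big(\frac{h(y)-x}{\delta}\Big)=g_j(w(t)-s)=\mathbf 1_{[-4,4]}(s)\sum_nc_{j,n}e^{-\mathrm ins/2}e^{\mathrm inw(t)/2}.
\end{equation}
Expand $f=e^{\mathrm inw/2}$ in the Faber--Schauder basis. Generation $0$ consists of $t$ and $1-t$, and generation $r\ge1$ consists of the tents of height one on the dyadic intervals $J$ of length $2^{1-r}$. The coefficient of such a tent has modulus at most $|J|\Var(f',J)$, and $\Var(f')\lesssim(1+|n|)^2$. So the moduli of the coefficients in generation $r$ have sum $\lesssim(1+|n|)^22^{-r}$.

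(Step 3) For fixed $(j,k,n,r)$ with $m\ge1$ consider the real and imaginary parts of all functions
\[
\mathbf 1_I(y)\,\mathbf 1_{[-4,4]}(s)\,e^{-\mathrm ins/2}\Lambda(t).
\]
Here $I$ is any dyadic interval of length $\ell$, the integers $u,v$ range as above, and $\Lambda$ belongs to generation $r$. This list does not depend on $h$. Its length is
\[
\lesssim\ell^{-1}\delta^{-1}m2^r=2^rL\,16^j .
\]
Given $(x,y)$, $I$ and $v$, at most nine values of $u$ satisfy $|s|\le4$. The sum of the squares of the listed functions is therefore at most some $\sigma_j^2\lesssim m$.

Let $\F_{j,k,n,r}$ be the set of their linear combinations whose coefficients have $\ell^1$-norm at most $R_j=c\,\delta m(1+|n|)^{-6}2^{-r}$, and let it be $\{0\}$ if $m<1$. If the constant $c$ is large, Steps 1 and 2 show that $(h(y)-x)_+$ belongs, up to a null set, to $\sum_{j,k,n,r}\F_{j,k,n,r}$. Rearrangement is allowed because the numbers $R_j$ are summable over all four indices. This sum of families is absolutely convex, so its closure contains $\G_L$. We have
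\[
R_j\sigma_j\lesssim2^{-j/2}L^{3/4}\,2^{-3k/2}(1+|n|)^{-6}2^{-r},
\]
and Lemma~\ref{lem:round} gives
\[
\Big[\sum_j\F_{j,k,n,r}\Big]_{p,8/9}\lesssim L^{7/8}\,2^{-3k/2}(1+|n|)^{-6}2^{-7r/8}.
\]
Raised to the power $\theta=\frac8{17}$, these bounds are summable over $k,n,r$. Lemma~\ref{lem:sum} yields $[\G_L]_{p,8/9}\lesssim L^{7/8}$.

(Step 4) A difference $f$ of two elements of $\G_L$ is bounded by $2$ and has Lipschitz constant $\lesssim L$. Thus $|f|\ge\|f\|_\infty/2$ on a set of area $\gtrsim(\|f\|_\infty/L)^2$, which gives $\|f\|_\infty\lesssim L^{1/10}\|f\|_{18}^{9/10}$. Consequently, for some $c>0$ and all $\eps>0$,
\[
H_\infty(\eps,\G_L)\le H_{18}\big(c\,\eps^{10/9}L^{-1/9},\G_L\big)\lesssim\big(L^{71/80}/\eps\big)^{80/81}.
\]
Both $\frac78$ and $\frac{71}{80}$ are smaller than $\frac9{10}$.
\end{proof}

For $j\ge0$ and $0\le k<2^j$ let $Q_{j,k}:=[k2^{-j},(k+2)2^{-j}]^2$, and put $\kappa:=\frac{19}{20}$.

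\begin{lem}\label{lem:rep}
There is an absolute constant $c$ such that every strict Archimedean copula $A$ satisfies
\[
M-A=\sum_{j,k}S_{Q_{j,k}}f_{j,k}\quad\text{on }\{0\le y\le x\le1\},
\]
with functions $f_{j,k}$ from the family $\E:=\sum_{i\ge2}c\,2^{-\kappa i}\G_{2^i}$.
\end{lem}
\begin{proof}
(Step 1) The function $g=-D^+\varphi$ is positive, non-increasing and right-continuous on $(0,1)$, and $g(0+)=\infty$. For $r>0$ put $z(r)=\sup\{x\in(0,1):g(x)>r\}$. For $x\in(0,1)$ we then have $g(x)>r$ if and only if $x<z(r)$.

To a pair $(\rho,r)\in(0,\infty)^2$ attach $a=z(\rho)$ and $b=z(r)$. Equip $\Omega=\{(\rho,r):a<b\}$ with the measure $d\pi=\rho^{-2}d\rho\,dr$. For $0<t\le s<1$ we have
\[
\{a\le t,\ s<b\}=\{\rho\ge g(t),\ r<g(s)\}\subseteq\Omega .
\]
Integration gives
\begin{equation}\label{eq:pi}
\pi(a\le t,\ s<b)=\frac{g(s)}{g(t)},\qquad
\int_{\{a\le t<b\}}\Big(\frac\rho r\Big)^\kappa d\pi=\frac1{(1-\kappa)^2}.
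\end{equation}

For $(\rho,r)\in\Omega$ let $y_0=\psi(\varphi(a)-\varphi(b))\in[a,1)$ and define
\[
h(y)=\begin{cases}b,&y\le y_0,\\ \psi(\varphi(a)-\varphi(y)),&y_0\le y\le1,\\ a,&y\ge1.\end{cases}
\]
For $s<b$ and $y\in(0,1]$, the inequality $A(s,y)\ge a$ is equivalent to $s\ge h(y)$. On $[y_0,1]$ the function $h$ is convex and decreasing. Since $r<g\le\rho$ on $[a,b)$ and $g\le\rho$ on $[a,1)$, for $y_0\le y<y'\le1$ we get
\[
r\big(h(y)-h(y')\big)\le\varphi(h(y'))-\varphi(h(y))=\varphi(y)-\varphi(y')\le\rho(y'-y).
\]
Hence $|h'|\le\rho/r$ and $\Var(h')\le2\rho/r$.

Insert the first identity of \eqref{eq:pi}, with $t=A(s,y)$, into \eqref{eq:kernel}. Fubini's theorem gives, for $y\le x$,
\begin{equation}\label{eq:rep}
M(x,y)-A(x,y)=\int_\Omega\big[(b-x)_+-(h(y)-x)_+\big]\,d\pi ,
\end{equation}
because the bracket is the length of $[x,1]\cap[h(y),b)$. For $y\le x$ the bracket vanishes outside $[a,b]^2$.

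(Step 2) Partition $\Omega$ into the sets $\Omega_{i,j,k}$, $i\ge2$, defined by
\[
2^{i-1}<2\rho/r\le2^i,\qquad2^{-j-1}<b-a\le2^{-j},\qquad k=\lfloor2^ja\rfloor .
\]
On $\Omega_{i,j,k}$ the interval $[a,b)$ contains $(k+\frac12)2^{-j}$ or $(k+1)2^{-j}$. The second identity of \eqref{eq:pi} therefore shows that $\pi(\Omega_{i,j,k})\lesssim2^{-\kappa i}$. Also $[a,b]^2\subseteq Q_{j,k}$, and rescaling both axes by the same factor does not change slopes. So for $y\le x$ the bracket in \eqref{eq:rep} equals $S_{Q_{j,k}}f$ for some $f\in2\G_{2^i}$. The family $\G_{2^i}$ is compact and absolutely convex, so the integral of these $f$ over $\Omega_{i,j,k}$ lies in $c\,2^{-\kappa i}\G_{2^i}$. Summing over $i$ gives $f_{j,k}$.
\end{proof}

The lower bound exploits the near orthogonality of hinges with different slopes, as does the one for ridge functions in \cite{SX}. The additional entropy comes from bending each hinge independently in many places.

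\begin{lem}\label{lem:lower}
We have $H_2(\eps,\K)\gtrsim\eps^{-8/9}$.
\end{lem}
\begin{proof}
(Step 1) Let $h_0(y)=\frac34-2y+\frac12y^2$, $y_0=\frac18$ and $x_0=h_0(y_0)=\frac{65}{128}$. For a continuous convex $h$ on $[0,1]$ put
\[
\varphi_h(z)=\max\{\tfrac32-8z,\ h(z)+\tfrac12,\ 1-z\}.
\]
For $h=h_0$ the maximum is attained only by the first entry at $0$, only by the second at $y_0$, and only by the third at $x_0$ and at $1$. This persists in fixed neighbourhoods of these points when $h$ is uniformly close to $h_0$. Then $\varphi_h$ is convex, positive on $[0,1)$ and zero at $1$, so it generates an Archimedean copula $A_h$. Near $(x_0,y_0)$ we have $\varphi_h(x)+\varphi_h(y)=\frac32-(x-h(y))$. Hence there is $\tau>0$ such that
\begin{equation}\label{eq:local}
A_h(x,y)=\tfrac18(x-h(y))_+\quad\text{if }\|h-h_0\|_\infty\le\tau,\ |y-y_0|\le\tau,\ |x-h_0(y)|\le3\tau .
\end{equation}

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. For $n\ge2$ and a small constant $\gamma>0$ set
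\[
\ell=\tau/n,\qquad\delta=\gamma\ell^2,\qquad t=(y-y_0)/\ell,\qquad s=(x-h_0(y))/\delta .
\]
Let $\omega=(\omega_{u,v,k})$ be a word in $\{0,1\}^{n^4}$, indexed by integers $0\le u<n^2$ and $0\le v,k<n$. Define
\[
h^\omega_{u,v}(y)=h_0(y)+\delta\Big(2u+8vt+\sum_k\omega_{u,v,k}\zeta(t-k)\Big),\qquad
C_\omega=\frac1{n^3}\sum_{u,v}A_{h^\omega_{u,v}} .
\]
We can choose $\gamma$, independently of $n$, so that all $h^\omega_{u,v}$ are convex and within $\tau$ of $h_0$, and so that $11n^2\delta\le3\tau$. In particular, $C_\omega\in\K$.

(Step 2) Put $a=\omega-\omega'$ and $D(s)=s_+-(s-1)_+$. For $t\in T_k:=[k+\frac14,k+\frac34]$ and $|s|\le11n^2$, formula \eqref{eq:local} gives
\[
C_{\omega'}-C_\omega=\frac{\delta}{8n^3}E(s,t),\qquad E(s,t)=\sum_{u,v}a_{u,v,k}D(s-2u-8vt).
\]
We have $D(s+1)-D(s)=(1-|s|)_+$, and the Fourier transform of this tent is bounded away from zero on $[\frac\pi2,\frac{3\pi}2]$. The function $E(s+1,t)-E(s,t)$ vanishes unless $-1\le s\le10n^2$. Plancherel's theorem therefore yields
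\[
\int_{|s|\le11n^2}E(s,t)^2\,ds\gtrsim\int_{\pi/2}^{3\pi/2}\Big|\sum_{u,v}a_{u,v,k}e^{-\mathrm i\xi(2u+8vt)}\Big|^2d\xi .
\]
For fixed $\xi$ the integrand has period $\pi/(4\xi)\in[\frac16,\frac12]$ in $t$, so $T_k$ contains a full period. By Parseval's identity, first in $t$ and then in $\xi$, the integral of the right-hand side over $T_k$ is at least
\[
\frac16\int_{\pi/2}^{3\pi/2}\sum_v\Big|\sum_ua_{u,v,k}e^{-2\mathrm i\xi u}\Big|^2d\xi=\frac\pi6\sum_{u,v}a_{u,v,k}^2 .
\]
Since $dx\,dy=\delta\ell\,ds\,dt$, summing over $k$ gives
\[
\|C_\omega-C_{\omega'}\|_2^2\gtrsim\delta^3\ell\,n^{-6}\sum a_{u,v,k}^2\asymp n^{-13}\sum a_{u,v,k}^2 .
\]
By (F2), $\K$ contains $2^{n^4/8}$ elements with mutual $L^2$-distances $\gtrsim n^{-9/2}$.
\end{proof}

\begin{thm}\label{thm:entropy}
We have $H_p(\eps,\K)\asymp\eps^{-8/9}$ for $1\le p<8$ and $H_p(\eps,\K)\asymp\eps^{-\beta_p}$ for $8<p\le\infty$. Moreover, $\eps^{-8/9}\lesssim H_8(\eps,\K)\lesssim\eps^{-\alpha}$ for every $\alpha>\frac89$.
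\end{thm}
\begin{proof}
The family $\E$ of Lemma~\ref{lem:rep} is convex and uniformly bounded. Since $\kappa>\frac9{10}$, Lemmas~\ref{lem:hinge} and~\ref{lem:sum} give $[\E]_{p,\alpha_p}<\infty$. By convexity, the representation in Lemma~\ref{lem:rep} extends to convex combinations of strict Archimedean copulas. These are symmetric and dense in $\K$, so Lemma~\ref{lem:glue} gives the upper bounds for $p\ne8$. The upper bound for $p=8$ follows by monotonicity in $p$.

For the lower bounds, divide $[0,1]$ into $n$ equal intervals and consider the ordinal sums with summand $W$ or $M$ on each of them. By (F2), $2^{n/8}$ of these associative copulas have mutual $L^p$-distances $\gtrsim n^{-1-1/p}$. Hence
\begin{equation}\label{eq:ordinal}
H_p(\eps,\K)\ge H_p(\eps,\cdb^{assoc})\gtrsim\eps^{-\beta_p},\qquad1\le p\le\infty .
\end{equation}
Finally, $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. Intersecting covers gives, for every $t>0$,
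\[
H_2(\eps,\K)\le H_1(\eps/t^2,\K)+H_4(t\eps,\K).
\]
For a large fixed $t$, the upper bound for $p=4$ makes the last term at most half of the lower bound in Lemma~\ref{lem:lower}. Thus $H_p(\eps,\K)\ge H_1(\eps,\K)\gtrsim\eps^{-8/9}$ for all $p$.
\end{proof}

We now compare $\K$ with $\cdb^{sc}$. The next lemma is the copula version of the lower bound in \cite{WY}. For completeness we prove it with Riesz products, following the method of Hal\'asz \cite{Ha} and Temlyakov \cite{Te}.

\begin{lem}\label{lem:sc}
We have $H_\infty(\eps,\cdb^{sc})\gtrsim\eps^{-1}\log^2(1/\eps)$.
\end{lem}
\begin{proof}
For $B\in\cdb$ let $\hat B$ be the symmetric copula whose mass on $[\frac12,1]\times[0,\frac12]$ is a rescaled copy of $\frac12\mu_B$. Then $\frac12(\hat B+M)$ is Schur concave \cite[Lemma 4.3]{TU}: along $(b+t,b-t)$, $t\ge0$, the copula $M$ decreases at rate $1$ and $\hat B$ increases at rate at most $1$. The map $B\mapsto\frac12(\hat B+M)$ shrinks uniform distances by a factor of at most $4$. It therefore suffices to prove the bound for $\cdb$.

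Let $q=512$ and $\gamma=2^{-11}$. Let $u$ be $1$-periodic, equal to $-1$ on $[\frac14,\frac34)$ and to $1$ on the rest of $[0,1)$, and put $U(x)=\int_0^xu$. For $0\le j\le n$ let $\omega_j$ be a function with values $\pm1$ that is constant on the cells of the $q^{-j}\times q^{j-n}$ grid. Set $r_j=\omega_j\,u(q^jx)u(q^{n-j}y)$. Then
\[
0\le\prod_j(1+\gamma r_j)=1+\gamma\sum_jr_j+\gamma^2\sum_{i<j}r_ir_j\prod_{i<k<j}(1+\gamma r_k).
\]
The summand with index $(i,j)$ equals $w\,u(q^jx)u(q^{n-i}y)$, where $|w|\le2^{j-i}$ and $w$ is constant on the cells of the $q^{-j}\times q^{i-n}$ grid. Its integral over $[0,x]\times[0,y]$ is $q^{-n-(j-i)}w\,U(q^jx)U(q^{n-i}y)$. So the product is the density of a copula $B_\omega$, and
\begin{equation}\label{eq:riesz}
\Big|B_\omega-\Pi-\gamma q^{-n}\sum_j\omega_jU(q^jx)U(q^{n-j}y)\Big|\le\gamma^2(n+1)q^{-n}.
\end{equation}

Suppose that $\omega$ and $\omega'$ differ in at least one eighth of their $(n+1)q^n$ signs, and put $a_j=(\omega_j-\omega_j')/2$. Let $V$ be obtained by averaging $U$ over the grid intervals of length $1/q$, and let $v=\operatorname{sign}V$. Both $V$ and $v$ have mean zero, $|U-V|\le1/q$, $|U|,|V|\le\frac14$, and $\int_0^1|V|=\frac18$. Put
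\[
f_j=a_jV(q^jx)V(q^{n-j}y),\qquad g_j=a_jv(q^jx)v(q^{n-j}y).
\]
A product of such functions has integral zero if its largest index occurs only once (integrate in $x$), or if its smallest index occurs only once (integrate in $y$). Hence $\prod_k(1+g_k)$ is a probability density, and
\[
\sup\sum_jf_j\ge\int\sum_jf_j\prod_k(1+g_k)=\sum_j\int f_jg_j=\frac1{64}\sum_j\int|a_j|\ge\frac{n+1}{512}.
\]
Replacing $V$ by $U$ changes $\sum_jf_j$ by at most $(n+1)/1024$. By \eqref{eq:riesz},
\[
d_\infty(B_\omega,B_{\omega'})\ge2\gamma(2^{-10}-\gamma)(n+1)q^{-n}.
\]
Now (F2) gives entropy $\gtrsim nq^n$ at a scale $\eps\asymp nq^{-n}$, which proves the claim.
\end{proof}

\begin{defi}
Let $\cS\subseteq\cdb$ be closed. A closed set $\E\subseteq\cS$ is a \emph{$Z$-set} in $\cS$ if the identity of $(\cS,d_\infty)$ is a uniform limit of continuous maps $\cS\to\cS\setminus\E$.

Let $\F\subseteq\cdb$ be closed and $0<\gamma\le1$. A \emph{$(p,\gamma)$-image} of $\F$ is a set $\Phi([0,1]^k\times\F^k)$, where $k\in\mathbb N$ and $\Phi$ is a map into $L^p([0,1]^2)$ that is H\"older continuous of order $\gamma$ when $\F$ carries the $L^p$-distance. A \emph{Lipschitz image} is an $(\infty,1)$-image.
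\end{defi}

Every $Z$-set is nowhere dense. A $(p,\gamma)$-image $\E$ of $\F$ is compact in $L^p$, so it meets every closed $\cS\subseteq\cdb$ in a $d_\infty$-closed set. Taking products of covers shows that, for $\alpha>0$,
\begin{equation}\label{eq:image}
H_p(\eps,\F)\lesssim\eps^{-\alpha}\quad\Longrightarrow\quad H_p(\eps,\E)\lesssim\eps^{-\alpha/\gamma}.
\end{equation}
The following criterion turns a gap in entropy into negligibility. The small set need not be convex. The measure is constructed in the spirit of the theory of shy sets, see \cite{AZ}.

\begin{lem}\label{lem:crit}
Let $\cS\subseteq\cdb$ be closed and convex with $H_p(\eps,\cS)\gtrsim\eps^{-\alpha}\log^m(1/\eps)$, where $0<\alpha\le1$ and $m\ge0$. Then there is a Borel probability measure $\nu$ on $\cS$ with the following property. Every closed $\E\subseteq\cS$ with $H_p(\eps,\E)\lesssim\eps^{-\alpha}\log^{m-1}(1/\eps)$ is a $Z$-set in $\cS$ and satisfies $\nu(\E)=0$.
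\end{lem}
\begin{proof}
Let $\eta\in(0,1)$ and choose an $\frac\eta2$-net $C_1,\dots,C_n$ of $(\cS,d_\infty)$. Define
\[
\sigma(C)=\frac{\sum_iw_i(C)C_i}{\sum_iw_i(C)},\qquad w_i(C)=\big(\eta-d_\infty(C,C_i)\big)_+ .
\]
This map is continuous, moves points by at most $\eta$, and takes values in the polytope $\mathcal Z=\convh\{C_1,\dots,C_n\}$. The set $\E'=\eta^{-1}(\E-(1-\eta)\mathcal Z)$ satisfies
\[
H_p(\eps,\E')\le H_p(\eta\eps/2,\E)+O(\log(1/\eps))=o\big(H_p(\eps,\cS)\big).
\]
So there is some $P\in\cS\setminus\E'$. The continuous map $C\mapsto(1-\eta)\sigma(C)+\eta P$ sends $\cS$ into $\cS\setminus\E$ and moves points by at most $2\eta$. Thus $\E$ is a $Z$-set.

For $i\ge1$ put $\eps_i=\exp(-4^i)$, and let $X_i\subseteq\cS$ be a maximal set with mutual $L^p$-distances greater than $\eps_i$. It is finite, and
\[
\log|X_i|\ge H_p(2\eps_i,\cS)\gtrsim\eps_i^{-\alpha}4^{im}.
\]
Let $\nu$ be the law of $\sum_{i\ge1}2^{-i}P_i$, where the $P_i$ are independent and uniform on $X_i$. Conditioning on all $P_j$ with $j\ne i$ shows that a closed set of $L^p$-diameter at most $2^{-i}\eps_i$ has measure at most $1/|X_i|$. Hence $\nu(\E)\le N_p(2^{-i}\eps_i,\E)/|X_i|$. This tends to $0$, because
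\[
H_p(2^{-i}\eps_i,\E)\lesssim2^{i\alpha}\eps_i^{-\alpha}4^{i(m-1)}\le2^{-i}\eps_i^{-\alpha}4^{im}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Every Lipschitz image of $\K$ meets $\cdb^{sc}$ in a $Z$-set of $\cdb^{sc}$. Moreover, there is a Borel probability measure on $\cdb^{sc}$ that vanishes on all these intersections.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:entropy} and \eqref{eq:image}, a Lipschitz image of $\K$ has uniform entropy $\lesssim\eps^{-1}$. By Lemma~\ref{lem:sc} we may apply Lemma~\ref{lem:crit} with $p=\infty$, $\alpha=1$ and $m=2$.
\end{proof}

In particular, the homeomorphism from $\K$ onto $\cdb^{sc}$ found in \cite[Corollary 5.4]{TU} cannot be chosen Lipschitz continuous.

\begin{cor}\label{cor:algebra}
Let $\mathcal A$ be the smallest vector space of functions that contains $\K$ and is closed under pointwise products, maxima and minima. Then $\mathcal A\cap\cdb^{sc}$ is a countable union of $Z$-sets in $\cdb^{sc}$. Hence a typical Schur concave copula, in the sense of Baire category, does not belong to $\mathcal A$.
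\end{cor}
\begin{proof}
Each element of $\mathcal A$ is given by a finite formula in elements of $\K$ and real coefficients. Fixing the formula and an integer bound on the coefficients yields a Lipschitz image of $\K$, and there are countably many such choices.
\end{proof}

The space $\mathcal A$ contains, for instance, all mixtures of associative copulas with respect to finite signed measures.

\section{Staircases and smooth perturbations}\label{sec:stair}
Two types of linear inequalities have been used to separate copulas from $\K$. By \cite[Theorem 4.2]{TU}, every $C\in\K$ satisfies the staircase bound
\begin{equation}\label{eq:stair}
\mu_C\Big(\bigcup_{i=1}^m[s_{i-1},s_i]\times[t_{i-1},t_i]\Big)\le\max_i(s_i-s_{i-1})
\end{equation}
whenever $0\le t_0\le\dots\le t_m\le s_0<\dots<s_m\le1$. By \cite[Lemma 5.3]{Sel}, as quoted in \cite[Remark 4.5]{TU}, it also satisfies
\begin{equation}\label{eq:star}
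C(t,1-t)\ge2t\,C(\tfrac12,\tfrac12),\qquad0\le t\le\tfrac12 .
\end{equation}
The proof of the $Z$-set theorem in \cite{TU} produces violations of \eqref{eq:stair}. We show that $\K$ stays negligible when both conditions are imposed.

\begin{exa}\label{ex:P}
Let $R=[\frac58,\frac34]\times[\frac18,\frac14]$. Let $\mathcal P$ consist of all functions $C=\Pi+E+E^t$, where $E$ is smooth, is supported in the interior of $R$, and has all second partial derivatives bounded by $\frac13$ in modulus. Each such $C$ is a symmetric copula. Its density lies in $[\frac23,\frac43]$ and equals $1$ outside $R$ and its mirror image.

For $x>y$ we have $\partial_1C-\partial_2C=y-x<0$ outside $R$, and $\partial_1C-\partial_2C\le-\frac38+\frac1{12}<0$ on $R$. So $C$ is Schur concave. The staircase in \eqref{eq:stair} has area at most $t_m\max_i(s_i-s_{i-1})$, and if it meets $R$, then $t_m\le s_0\le\frac34$. This gives \eqref{eq:stair}. Finally, \eqref{eq:star} holds because $C=\Pi$ on the line $x+y=1$.
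\end{exa}

\begin{thm}\label{thm:P}
Let $\cS\subseteq\cdb$ be closed and convex with $\mathcal P\subseteq\cS$. Then every $(1,\gamma)$-image of $\K$ with $\gamma>\frac89$ meets $\cS$ in a $Z$-set of $\cS$. One Borel probability measure on $\cS$ vanishes on all these intersections.
\end{thm}
\begin{proof}
Divide $R$ into $n^2$ equal squares. On each of them let $E$ be either zero or a rescaled copy of a fixed smooth bump, of height $cn^{-2}$. For a small constant $c>0$ all resulting copulas lie in $\mathcal P$. By (F2), $2^{n^2/8}$ of them have mutual $L^1$-distances $\gtrsim n^{-2}$, so $H_1(\eps,\cS)\gtrsim\eps^{-1}$. By Theorem~\ref{thm:entropy} and \eqref{eq:image}, the image has $L^1$-entropy $\lesssim\eps^{-8/(9\gamma)}$, and $8/(9\gamma)<1$. Apply Lemma~\ref{lem:crit} with $p=\alpha=1$ and $m=0$.
\end{proof}

\begin{cor}\label{cor:known}
The family $\K$ is a $Z$-set in the family of all Schur concave copulas satisfying \eqref{eq:stair} and \eqref{eq:star}.
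\end{cor}
\begin{proof}
The latter family is closed and convex, and it contains both $\K$ and $\mathcal P$.
\end{proof}

\section{Further topological results}\label{sec:further}
We turn to the size of $\cdb^{assoc}$ within $\K$. For a strict Archimedean copula $A$ and a non-degenerate interval $I=[q-\ell,q+\ell]\subseteq[0,1]$ put
\[
w_I=A(q+\ell,q),\qquad F_I(s,t)=\frac{w_I-A(q+\ell-\ell s,\,q-\ell t)}{\ell},\qquad s,t\in[0,1].
\]
Let $\mathcal L$ be the family of all functions $F_I$, as $A$ and $I$ vary. They take values in $[0,2]$ and are $1$-Lipschitz in each variable.

\begin{lem}\label{lem:L}
We have $H_\infty(\eps,\mathcal L)\lesssim\eps^{-1/2}\log(1/\eps)$.
\end{lem}
\begin{proof}
Write $F=F_I$ and $w=w_I\in(0,q]$, and scale the generator so that $D^+\varphi(w)=-1/\ell$. Since $\varphi(w)=\varphi(q+\ell)+\varphi(q)$, for $t<1$ we have $F(s,t)=\Psi(f(s)+e(t))$, where
\begin{gather*}
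f(s)=\varphi(q+\ell-\ell s)-\varphi(q+\ell),\qquad e(t)=\varphi(q-\ell t)-\varphi(q),\\
\Psi(r)=\big(w-\psi(\varphi(w)+r)\big)/\ell .
\end{gather*}
All three functions vanish at $0$ and are strictly increasing. The function $f$ is convex and $1$-Lipschitz, and $\Psi$ is concave and $1$-Lipschitz. The function $e$ is convex, and it is $1$-Lipschitz on $[0,d]$, where $d=\min\{(q-w)/\ell,1\}$. Put $c=e(d)\in[0,1]$. For $d<t<1$ the number $r=e(t)-c=\varphi(q-\ell t)-\varphi(w)$ satisfies
\begin{equation}\label{eq:param}
t=d+\Psi(r),\qquad F(s,t)=\Psi(f(s)+c+r).
\end{equation}
If $r\ge1/\eps$, concavity gives
\begin{equation}\label{eq:far}
0\le F(s,t)-(t-d)\le2\Psi(r)/r\le2\eps .
\end{equation}

Attach the following data to $F$: the numbers $d$ and $c$, the function $f$, the function $e|_{[0,d]}$ continued to $[0,1]$ with slope $1$, and the function $\min\{\Psi,2\}$ on $[0,2+1/\eps]$. The last function is concave and has slope at most $2^{1-i}$ on $[2^i,2^{i+1}]$. After rescaling the argument, (F1) applies on each of these $O(\log(1/\eps))$ intervals and on $[0,1]$. So the data have uniform entropy $\lesssim\eps^{-1/2}\log(1/\eps)$.

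It remains to show that $|F-\tilde F|\le5\eps$ whenever the data of $F$ and $\tilde F$ differ by at most $\eps$. By continuity we may assume $t<1$. For $t\le\min\{d,\tilde d\}$ the difference is at most $3\eps$. By Lipschitz continuity it is then at most $5\eps$ for $t\le\max\{d,\tilde d\}$. For larger $t$ let $r,\tilde r$ be as in \eqref{eq:param}, say with $r\le\tilde r$. If $r\ge1/\eps$, then \eqref{eq:far} bounds the difference by $3\eps$. Otherwise put $t'=\tilde d+\tilde\Psi(r)\le t$. Then $t-t'\le2\eps$, and \eqref{eq:param} gives $|F(s,t)-\tilde F(s,t')|\le3\eps$. Lipschitz continuity of $\tilde F$ completes the proof.
\end{proof}

\begin{thm}\label{thm:assoc}
The following assertions hold.
\begin{itemize}
\item[(i)] $H_p(\eps,\cdb^{assoc})\asymp\eps^{-\beta_p}$ for $1<p\le\infty$, and $\eps^{-1/2}\lesssim H_1(\eps,\cdb^{assoc})\lesssim\eps^{-\alpha}$ for every $\alpha>\frac12$.
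\item[(ii)] Let $\cS\subseteq\cdb$ be closed and convex with $\cdb^{assoc}\subseteq\cS$. Then every $(1,\gamma)$-image of $\cdb^{assoc}$ with $\gamma>\frac9{16}$ meets $\cS$ in a $Z$-set of $\cS$. One Borel probability measure on $\cS$ vanishes on all these intersections.
\item[(iii)] For every $k$, the convex combinations of at most $k$ associative copulas form a $Z$-set in $\K$. In particular, $\convh(\cdb^{assoc})$ is of first category in its closure.
\end{itemize}
\end{thm}
\begin{proof}
(i) The lower bounds are \eqref{eq:ordinal}. Let $A$ be strict Archimedean. For a dyadic interval $I$ with parent $I^*$ put $c_I=(w_I-w_{I^*})/|I|$, where $w_{I^*}:=0$ for $I=[0,1]$. The Lipschitz property of $A$ gives $|c_I|\le4$. Define
\[
f_I(x,y)=c_I-\tfrac12\mathbf 1_{[1/2,1]\times[0,1/2]}(x,y)\,F_I(2-2x,1-2y).
\]
For almost every $(x,y)$ with $y<x$, the dyadic intervals containing both $x$ and $y$ form a finite chain. Only the smallest one has $x$ and $y$ in different halves. The constants telescope, and we get $A(x,y)=\sum_IS_{I\times I}f_I(x,y)$. By Lemma~\ref{lem:L}, all $f_I$ belong to one uniformly bounded family $\E$ with $[\E]_{\infty,\alpha}<\infty$ for every $\alpha>\frac12$. The upper bounds now follow from Lemma~\ref{lem:glue}, symmetry and density. For $p>1$ one takes $\frac12<\alpha<\beta_p$.

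(ii) Since $\K\subseteq\cS$, we have $H_1(\eps,\cS)\gtrsim\eps^{-8/9}$. By (i) and \eqref{eq:image}, the image has $L^1$-entropy $\lesssim\eps^{-\alpha}$ for some $\alpha<\frac89$, because $1/(2\gamma)<\frac89$. Apply Lemma~\ref{lem:crit}.

(iii) These convex combinations form a $(1,1)$-image of $\cdb^{assoc}$, since the metric projection maps $[0,1]^k$ onto the simplex of weights and is Lipschitz continuous.
\end{proof}

For the identity map, assertion (ii) gives \cite[Theorem 5.3]{TU}. Finally, we add the non-convex family $\cdb^{assoc}$ to the description of the pair $(\cdb^{sc},\K)$ in \cite[Theorem 3.9]{TU}. Let $\mathcal H=[-1,1]^{\mathbb N}$. The Kendall distribution $\kappa_C$ of $C\in\cdb$ is the push-forward of $\mu_C$ under $C$. We use three known results.
\begin{itemize}
\item The Kendall distributions are exactly the probability measures on $[0,1]$ that give mass at least $t$ to $[0,t]$ for all $t$. Each of them belongs to exactly one associative copula \cite{N03,N09}.
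\item Every infinite-dimensional compact convex subset of a normed space is homeomorphic to $\mathcal H$ (Keller's theorem, see \cite{DFST,vM}).
\item Every homeomorphism between $Z$-sets of two copies of $\mathcal H$ extends to a homeomorphism between these copies (Anderson's theorem, see \cite{vM}).
\end{itemize}

\begin{cor}\label{cor:flag}
There is a homeomorphism $h:[0,1]^2\times\mathcal H\to\cdb^{sc}$ with
\[
h(\{0\}\times[0,1]\times\mathcal H)=\K,\qquad h(\{0\}\times\{0\}\times\mathcal H)=\cdb^{assoc}.
\]
\end{cor}
\begin{proof}
The set of Kendall distributions is convex and weakly compact. It is infinite-dimensional, since it contains the laws with distribution functions $t^a$, $0<a\le1$. Listing the moments, the $n$-th multiplied by $2^{-n}$, embeds it affinely and topologically in $\ell^2$. So it is homeomorphic to $\mathcal H$.

If $C_n\to C$ uniformly, then $\mu_{C_n}\to\mu_C$ weakly, and hence $\kappa_{C_n}\to\kappa_C$ weakly. Thus $C\mapsto\kappa_C$ is a continuous bijection from the compact space $\cdb^{assoc}$ onto this set, and $\cdb^{assoc}$ is homeomorphic to $\mathcal H$. By Keller's theorem, so are its compact convex supersets $\K$ and $\cdb^{sc}$.

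We conclude as in \cite[Remark 2.12]{DFST}. Choose a homeomorphism $\{0\}\times\{0\}\times\mathcal H\to\cdb^{assoc}$ and extend it twice by Anderson's theorem. The required $Z$-set properties are those in Theorems~\ref{thm:assoc} and~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}
Both $Z$-set theorems of \cite{TU} come with a gap in metric entropy. In $L^2$, for example, the entropies of $\cdb^{assoc}$ and $\K$ have the exact orders $\eps^{-2/3}$ and $\eps^{-8/9}$, while that of $\cdb^{sc}$ is at least of order $\eps^{-1}$. These gaps make negligibility stable under Lipschitz and suitable H\"older maps (Theorems~\ref{thm:main}, \ref{thm:P} and~\ref{thm:assoc}). For $p>8$, including the uniform metric, passing from $\cdb^{assoc}$ to $\K$ does not increase the order of the entropy, which is already attained by ordinal sums of $W$ and $M$.

In two critical cases, $H_8(\eps,\K)$ and $H_1(\eps,\cdb^{assoc})$, we have determined only the exponent. The Hausdorff distance between $\K$ and $\cdb^{sc}$ and the extreme points of $\K$ are not addressed by our method.

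\begin{thebibliography}{99}
\bibitem{AZ} R.M. Anderson, W.R. Zame, Genericity with infinitely many parameters, Adv. Theor. Econ. 1 (2001), Article 1.

\bibitem{Br} E.M. Bronshtein, $\eps$-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393--398.

\bibitem{CD} E.J. Cand\`es, D.L. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, Comm. Pure Appl. Math. 57 (2004) 219--266.

\bibitem{DFST} F. Durante, J. Fern\'andez S\'anchez, W. Trutschnig, On families of copulas and quasi-copulas homeomorphic to the Hilbert cube and related results, arXiv:2610.35912 (2026).

\bibitem{FST} J. Fern\'andez S\'anchez, W. Trutschnig, Singularity aspects of Archimedean copulas, J. Math. Anal. Appl. 432 (2015) 103--113.

\bibitem{Ha} G. Hal\'asz, On Roth's method in the theory of irregularities of point distributions, in: Recent Progress in Analytic Number Theory, Vol. 2, Academic Press, London, 1981, pp. 79--94.

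\bibitem{KMP} E.P. Klement, R. Mesiar, E. Pap, Uniform approximation of associative copulas by strict and non-strict copulas, Illinois J. Math. 45 (2001) 1393--1400.

\bibitem{MeSa} R. Mesiar, P. Sarkoci, Open problems posed at the tenth International Conference on Fuzzy Set Theory and Applications (FSTA 2010, Liptovsk\'y J\'an, Slovakia), Kybernetika 46 (2010) 585--599.

\bibitem{N03} R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Kendall distribution functions, Statist. Probab. Lett. 65 (2003) 263--268.

\bibitem{N09} R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Kendall distribution functions and associative copulas, Fuzzy Sets Syst. 160 (2009) 52--57.

\bibitem{Pi} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. 5, \'Ecole Polytechnique, Palaiseau, 1981.

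\bibitem{Sel} A. \v{S}eliga, A Schur-concave shuffle of $M$ outside the closed convex hull of associative copulas, Iranian J. Fuzzy Syst. 23 (6) (2026) 223--238.

\bibitem{SX} J.W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, Found. Comput. Math. 24 (2024) 481--537.

\bibitem{Te} V.N. Temlyakov, An inequality for trigonometric polynomials and its application for estimating the entropy numbers, J. Complexity 11 (1995) 293--307.

\bibitem{TU} W. Trutschnig, M. \'Ubeda-Flores, The closed convex hull of all associative copulas is a $Z$-set in the family of all bivariate Schur concave copulas, and related results, arXiv:2610.33646 (2026).

\bibitem{Ts} A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

\bibitem{vM} J. van Mill, Infinite-Dimensional Topology. Prerequisites and Introduction, North-Holland, Amsterdam, 1989.

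\bibitem{WY} Z. Wei, K. Yi, Tight space bounds for two-dimensional approximate range counting, ACM Trans. Algorithms 14 (2018), Article 23.
\end{thebibliography}
\end{document}
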